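\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\def\H{\mathcal{H}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\S{\mathfrak{S}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\arcosh}{\operatorname{arcosh}}
\newcommand{\artanh}{\operatorname{artanh}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Classical models of quantum ensembles and metric bounds on the Holevo quantity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every finite ensemble of quantum states has a classical model. This is an ensemble of probability distributions with the same prior probabilities, whose mutual information is at least the Holevo quantity and whose pairwise total variation distances are at most $\pi/2$ times the purified distances between the states. Hence every classical upper bound on mutual information that is monotone in the pairwise distances gives a bound on the Holevo quantity, in any dimension and for any number of states.

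For pure states the purified distance is the trace distance, and the factor $\pi/2$ cannot be reduced below $e/\sqrt{2\pi}>1$. For states of rank at most $r$ the trace distance can be used with the factor $4\sqrt r$. These results follow from a tight inequality which bounds the Holevo quantity by an average of classical mutual informations.
\end{abstract}

\section{Introduction and preliminaries}

Let $\mu=\{p_i,\rho_i\}_{i=1}^m$ be an ensemble of quantum states. No measurement can reveal more information about the index $i$ than the Holevo quantity \cite{H-73,H-SCI}
$$
\chi(\mu)\doteq\sum_{i=1}^m p_iD(\rho_i\|\,\bar\rho(\mu)),\qquad \bar\rho(\mu)\doteq\sum_{i=1}^mp_i\rho_i,
$$
where $D(\cdot\|\cdot)$ denotes the quantum relative entropy. For commuting states $\chi(\mu)$ is the Shannon mutual information.

Several upper bounds on $\chi(\mu)$ use only the probabilities and the distances between states. Bounds based on fidelities were found in \cite{RFZ,FMRZ}. Bounds based on the trace distance were obtained by Bri\"et and Harremo\"es \cite{BH}, by Audenaert \cite{Aud} and by Shirokov \cite{HUB,Sh}. In particular, Audenaert proved the first of the inequalities
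\begin{equation}\label{known}
\chi(\mu)\le H(\{p_i\})\max_{i,j}\tfrac12\|\rho_i-\rho_j\|_1,\qquad
\chi(\mu)\le\varepsilon_{av}\log m+h(\varepsilon_{av}),
\end{equation}
and Shirokov \cite{Sh} derived the second, along with finer versions, from the entropic inequality of \cite{DCo}. Here $H$ is the Shannon entropy, $h$ is the binary entropy and $\varepsilon_{av}=\frac12\sum_ip_i\|\rho_i-\bar\rho(\mu)\|_1$.

The bounds (\ref{known}) say little about a large ensemble in which most pairs of states are almost orthogonal, even if each state has many close neighbours. For commuting states such local information can be exploited by couplings and isoperimetric inequalities. One would therefore like to know whether \emph{all} classical metric bounds remain valid for quantum ensembles.

Measuring the states does not answer this question. A measurement contracts distances, but it may destroy almost all the information. The uniform ensemble of pure states in dimension $d$ has $\chi=\log d$, while its accessible information is less than $1$ \cite{JRW}.

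We show that the answer is positive up to a universal factor if the states are compared in the purified distance $P$ defined below. For any finite ensemble $\mu$ there is an ensemble $\nu=\{p_i,q_i\}_{i=1}^m$ of probability distributions such that
\begin{equation}\label{I}
\chi(\nu)\ge\chi(\mu)\qquad\textrm{and}\qquad \tfrac12\|q_i-q_j\|_1\le\frac{\pi}{2}\,P(\rho_i,\rho_j)\quad\forall i,j.
\end{equation}
For pure states $P$ is the trace distance.\smallskip

In Section 2 we prove the inequality behind (\ref{I}). The argument adapts the method by which Davies and Simon \cite{DS} deduce heat kernel bounds from the logarithmic Sobolev inequalities of Gross \cite{Gross}; see \cite{BCL} for the sharp form of that method.\smallskip

In Section 3 we obtain (\ref{I}) and its analog in the trace distance for states of bounded rank. We extend (\ref{I}), with an arbitrarily small loss of information, to continuous ensembles that satisfy an approximation condition. We also show that $\pi/2$ cannot be replaced by $1$, even for pure states.\smallskip

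In Section 4 we derive bounds on $\chi(\mu)$ from isoperimetric and logarithmic Sobolev inequalities, and we estimate the advantage of a quantum ensemble over classical ones obeying the same fidelity constraints.\smallskip

The closest earlier result of this kind that we know is due to Gao, Junge, LaRacuente and Li \cite[Theorem 1.4]{GJLL}. Starting from a classical logarithmic Sobolev inequality, they bound $\chi(\mu)$ by a weighted sum of the relative entropies $D(\rho_i\|\rho_j)$, with a doubly logarithmic loss. These relative entropies are infinite for distinct pure states. For one-parameter families, a classical bound in terms of the Fisher information was extended to the Holevo quantity in \cite{GLMM}.\bigskip

Throughout the paper $\S(\H)$ denotes the set of states on a separable Hilbert space $\H$, logarithms are natural and $\eta(x)=-x\log x$. We write $S(\rho)=\Tr\eta(\rho)$, $H=H(\{p_i\})$ and $g(x)=(x+1)\log(x+1)-x\log x$. The \emph{root fidelity}, the \emph{trace distance} and the \emph{purified distance} are
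$$
f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad P(\rho,\sigma)=\sqrt{1-f^2(\rho,\sigma)}.
$$
They satisfy $1-f\le T\le P$, and $T=P$ for pure states. We use without comment the monotonicity, joint convexity and lower semicontinuity of the relative entropy \cite{H-SCI,Wilde}.

A \emph{classical ensemble} $\nu=\{p_i,q_i\}_{i=1}^m$ consists of probability distributions $q_i$ on an arbitrary finite set $\Y$, which we treat as commuting states. Its probabilities $p_i$ are always those of the quantum ensemble under consideration, and some of them may vanish. With $z(y)=(q_1(y),\dots,q_m(y))$ we have
\begin{equation}\label{ent}
\chi(\nu)=\sum_{y\in\Y}\Ent(z(y)),\qquad \Ent(z)\doteq\eta\Bigl(\sum_ip_iz_i\Bigr)-\sum_ip_i\eta(z_i).
\end{equation}
The function $\Ent$ is continuous, convex and positively homogeneous on $\mathbb{R}_+^m$. Consider the positively homogeneous map
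$$
\Theta(z)=\left(z,\;\Ent(z),\;\{\tfrac12|z_i-z_j|\}_{i<j},\;\{\sqrt{z_iz_j}\}_{i<j}\right).
$$
The finite sums $\sum_y\Theta(z(y))$ form a convex cone $\mathcal{C}$. This cone has a compact base, namely the convex hull of the image of the unit simplex under $\Theta$. Classical ensembles correspond to the points of $\mathcal{C}$ with first component $(1,\dots,1)$.

By \emph{weights} we mean numbers $w_{ij}=w_{ji}\ge0$ with $w_{ii}=0$. Sums over $i,j$ run over ordered pairs.

\begin{lemma}\label{sep}
Let $d$ be either $T$ or $1-f$. Let $c\in\mathbb{R}$ and $d_{ij}=d_{ji}\ge0$. Assume that no classical ensemble satisfies $\chi(\nu)\ge c$ and $d(q_i,q_j)\le d_{ij}$ for all $i,j$. Then there are weights $w_{ij}$ and a number $b\ge0$ such that
$$
\chi(\nu)\le b+\sum_{i,j}w_{ij}d(q_i,q_j)\quad\textrm{for all classical }\nu,\qquad b+\sum_{i,j}w_{ij}d_{ij}<c.
$$
\end{lemma}

\emph{Proof.} The vectors $(\chi(\nu),\{d(q_i,q_j)\}_{i<j})$ form a convex compact set containing $0$. It does not meet the closed convex set $\{(x,\{t_{ij}\}):x\ge c,\ t_{ij}\le d_{ij}\}$. Hence some linear functional $w_0x-\sum_{i,j}w_{ij}t_{ij}$ has maximum $b\ge0$ on the first set and infimum greater than $b$ on the second. Since this infimum is finite, $w_0$ and all $w_{ij}$ are nonnegative, and the infimum equals $w_0c-\sum_{i,j}w_{ij}d_{ij}$. Since it is positive, $w_0>0$. So we may take $w_0=1$. $\Box$

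\section{The main inequality}

For probability distributions $q,q'$ and $\alpha\in(0,1)$ introduce the symmetrized Chernoff coefficient
$$
Q_\alpha(q,q')\doteq\frac12\sum_y\left(q(y)^\alpha q'(y)^{1-\alpha}+q(y)^{1-\alpha}q'(y)^\alpha\right),
$$
so that $Q_{1/2}=f$. Fix probabilities $\{p_i\}$ and weights $\{w_{ij}\}$. For a quantum ensemble $\mu$ and a classical ensemble $\nu$ put
$$
E(\mu)\doteq\sum_{i,j}w_{ij}(1-f(\rho_i,\rho_j)),\qquad E_\alpha(\nu)\doteq\sum_{i,j}w_{ij}(1-Q_\alpha(q_i,q_j)).
$$
The purely classical function
$$
C_\alpha(E)\doteq\sup\{\chi(\nu):\ \nu\textrm{ is classical},\ E_\alpha(\nu)\le E\},\qquad E\ge0,
$$
is nondecreasing and takes values in $[0,H]$. It is concave, because both $\chi$ and $E_\alpha$ are affine under mixing of classical ensembles on disjoint sets $\Y$.

\begin{theorem}\label{main}
For any finite ensemble $\mu=\{p_i,\rho_i\}_{i=1}^m$ of states in $\S(\H)$ and any weights $\{w_{ij}\}$,
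\begin{equation}\label{main+}
\chi(\mu)\le\int_0^1C_\alpha(E(\mu))\,d\alpha.
\end{equation}

The inequality (\ref{main+}) is tight. For suitable weights it is an equality for every tensor power of an ensemble of two equiprobable pure states with overlap in $(0,1)$.
\end{theorem}

\textbf{Note:} The proof has two steps. Lemma \ref{gibbs} replaces the states by a single matrix with nonnegative off-diagonal entries. It combines the Gram matrix approach of \cite{RFZ,FMRZ} with the path expansion that underlies the diamagnetic inequality (cf.\ \cite{HSU}). Lemma \ref{loop} builds classical ensembles from the semigroup generated by this matrix. It is an entropic version of the Davies--Simon argument \cite{DS}.

\begin{lemma}\label{gibbs}
Let $A$ be a real symmetric $m\times m$ matrix with $A_{ij}\ge0$ for $i\ne j$. Then
$$
\chi(\mu)+\sum_{i,j}A_{ij}\sqrt{p_ip_j}\,f(\rho_i,\rho_j)\le\log\Tr e^A.
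$$
\end{lemma}

\emph{Proof.} As $\chi$ is lower semicontinuous and $f$ is continuous, we may assume that $\dim\H<+\infty$ and that all $\rho_i$ are invertible. By the polar decomposition there are unitaries $U_{ij}=U_{ji}^*$, with $U_{ii}=I$, such that $\Tr U_{ij}\sqrt{\rho_j}\sqrt{\rho_i}=f(\rho_i,\rho_j)$. Consider the block matrices
$$
\Gamma=\left[\sqrt{p_ip_j}\sqrt{\rho_i}\sqrt{\rho_j}\right],\qquad \hat A=[A_{ij}U_{ij}],\qquad L=[\delta_{ij}\log\rho_i].
$$
If $V$ is the row $[\sqrt{p_1\rho_1},\dots,\sqrt{p_m\rho_m}]$, then $\Gamma=V^*V$ and $\bar\rho(\mu)=VV^*$. So $\Gamma$ is a state and $S(\Gamma)=S(\bar\rho(\mu))$. Also $\Tr\Gamma L=-\sum_ip_iS(\rho_i)$. The Gibbs variational principle now gives
$$
\chi(\mu)+\sum_{i,j}A_{ij}\sqrt{p_ip_j}\,f(\rho_i,\rho_j)=S(\Gamma)+\Tr\Gamma(\hat A+L)\le\log\Tr e^{\hat A+L}.
$$

For large $n$ the matrix $B=I+A/n$ has nonnegative entries, and $I+\hat A/n=[B_{ij}U_{ij}]$. Hence
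$$
\Tr\left((I+\hat A/n)e^{L/n}\right)^n=\sum_{i_1,\dots,i_n}B_{i_1i_2}\cdots B_{i_ni_1}\Tr\left(U_{i_1i_2}\rho_{i_2}^{1/n}\cdots U_{i_ni_1}\rho_{i_1}^{1/n}\right).
$$
Each factor $U_{ij}\rho_j^{1/n}$ has unit Schatten $n$-norm. By H\"older's inequality every trace on the right has modulus at most $1$. Thus the sum does not exceed $\Tr(I+A/n)^n$ in modulus. Letting $n\to+\infty$ and using the Lie product formula, we obtain $\Tr e^{\hat A+L}\le\Tr e^A$. $\Box$

\begin{lemma}\label{loop}
Let $b$ and $\beta\ge0$ be integrable functions on $(0,1)$ such that
\begin{equation}\label{hyp}
\chi(\nu)\le b(\alpha)+\beta(\alpha)E_\alpha(\nu)
\end{equation}
for all $\alpha\in(0,1)$ and all classical ensembles $\nu$. Then
$$
\chi(\mu)\le\int_0^1b(\alpha)\,d\alpha+E(\mu)\int_0^1\beta(\alpha)\,d\alpha.
$$
\end{lemma}

\emph{Proof.} Increasing $\beta$ or the weights preserves (\ref{hyp}). A small change of $\{p_i\}$ preserves it with $b$ increased by a small constant, because $\Ent(z)$ is homogeneous in $z$ and jointly continuous in $z$ and $\{p_i\}$. By a limit passage we may therefore assume that $\beta(\alpha)>0$, $p_i>0$ and $w_{ij}>0$ for $i\ne j$. Put $\bar\beta=\int_0^1\beta(\alpha)\,d\alpha$.\smallskip

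\emph{Step 1.} Let $A_{ij}=\bar\beta w_{ij}/\sqrt{p_ip_j}$ for $i\ne j$, and let $A_{ii}=a_i$. The function
$$
\Psi(a)=\log\Tr e^A-\sum_ip_ia_i
$$
does not change when a constant is added to all $a_i$. It satisfies $\Psi(a)\ge\max_ia_i-\sum_ip_ia_i$, so it attains its minimum. Choose a minimizer with $\Tr e^A=1$ and put $G=e^A$. Since the gradient of $\Psi$ vanishes there, $G_{ii}=p_i$ for all $i$. Lemma \ref{gibbs} gives
\begin{equation}\label{R}
\chi(\mu)\le R+\bar\beta E(\mu),\qquad R\doteq-\sum_ip_ia_i-\bar\beta\sum_{i,j}w_{ij}.
\end{equation}
It remains to show that $R\le\int_0^1b(\alpha)\,d\alpha$.\smallskip

\emph{Step 2.} For $\alpha\in(0,1)$ put
$$
\tau(\alpha)=\frac1{\bar\beta}\int_0^\alpha\beta(t)\,dt\in(0,1),\qquad u=e^{\tau(\alpha)A},\qquad v=e^{(1-\tau(\alpha))A}.
$$
The matrices $u$ and $v$ are symmetric, have positive entries and satisfy $uv=vu=G$. Hence the numbers $\omega_{iy}=u_{iy}v_{iy}$ form a probability distribution on $\{1,\dots,m\}^2$ with both marginals equal to $\{p_i\}$. Let $\nu_\alpha$ be the classical ensemble with $q_i(y)=\omega_{iy}/p_i$. Then
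\begin{equation}\label{chi-nu}
\chi(\nu_\alpha)=\sum_{i,y}\omega_{iy}\log\omega_{iy}+2H.
\end{equation}

Consider the function
$$
\Phi(\alpha)=\sum_{i,y}\omega_{iy}\phi_{iy},\qquad \phi_{iy}=\alpha\log u_{iy}-(1-\alpha)\log v_{iy}.
$$
As $\alpha\to0$ we have $u\to I$ and $v\to G$, so $\Phi(\alpha)\to H$. Likewise $\Phi(\alpha)\to-H$ as $\alpha\to1$. The function $\Phi$ is locally absolutely continuous on $(0,1)$. Using $u'=\tau'Au$, $v'=-\tau'Av$ and the symmetry of $A$, we find that almost everywhere
\begin{equation}\label{der}
\Phi'(\alpha)=\sum_{i,y}\omega_{iy}\log\omega_{iy}+\tau'(\alpha)\,\Sigma,\qquad \Sigma\doteq\sum_{i,j,y}A_{ij}v_{iy}u_{jy}\left(1+\phi_{iy}-\phi_{jy}\right).
\end{equation}

\emph{Step 3.} The sum $\sum_yv_{iy}u_{jy}=G_{ij}$ is symmetric in $i$ and $j$. So $\Sigma$ does not change if $\phi_{iy}$ is replaced by $\tilde\phi_{iy}=\phi_{iy}+(\frac12-\alpha)\log p_i$. The inequality $1+x\le e^x$ gives
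$$
v_{iy}u_{jy}\bigl(1+\tilde\phi_{iy}-\tilde\phi_{jy}\bigr)\le v_{iy}u_{jy}e^{\tilde\phi_{iy}-\tilde\phi_{jy}}=\sqrt{p_ip_j}\;q_i(y)^\alpha q_j(y)^{1-\alpha},
$$
with equality if $i=j$. As $A_{ij}\ge0$ for $i\ne j$, it follows that
$$
\Sigma\le\sum_ip_ia_i+\bar\beta\sum_{i,j}w_{ij}Q_\alpha(q_i,q_j)=-R-\bar\beta E_\alpha(\nu_\alpha).
$$
Combining this with (\ref{der}), (\ref{chi-nu}) and (\ref{hyp}), we obtain
$$
\Phi'(\alpha)\le\chi(\nu_\alpha)-\beta(\alpha)E_\alpha(\nu_\alpha)-2H-\tau'(\alpha)R\le b(\alpha)-2H-\tau'(\alpha)R.
$$
Integrate over $[\delta,1-\delta]$ and let $\delta\to0$. The result is $-2H\le\int_0^1b(\alpha)\,d\alpha-2H-R$, which together with (\ref{R}) proves the lemma. $\Box$\medskip

\emph{Proof of Theorem \ref{main}.} Write $E=E(\mu)$. If $E=0$, then $\rho_i$ is constant on each connected component of the graph $\{w_{ij}>0\}$. The classical ensemble $\nu$ which reveals the component has $E_\alpha(\nu)=0$ and $\chi(\nu)\ge\chi(\mu)$, so (\ref{main+}) holds.

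Let $E>0$. For any $E'>0$ the supremum defining $C_\alpha(E')$ is unchanged if the constraint is made strict, as one sees by mixing with an ensemble of identical distributions. Since $E_\alpha(\nu)$ is continuous in $\alpha$, the function $\alpha\mapsto C_\alpha(E')$ is lower semicontinuous. Hence the right derivative $\beta(\alpha)$ of $C_\alpha$ at $E$ is measurable in $\alpha$. By concavity it lies in $[0,H/E]$, and (\ref{hyp}) holds with $b(\alpha)=C_\alpha(E)-\beta(\alpha)E$. Lemma \ref{loop} now gives (\ref{main+}).\smallskip

To prove the tightness, first take two equiprobable pure states with overlap $f\in(0,1)$, and let $w_{12}=1/2$. Then $\chi(\mu)=h(\frac{1-f}2)$ and $E(\mu)=1-f$. We compute $C_\alpha$ by a two-point calculation of the kind used in \cite{PS}. For a classical ensemble let $\bar q=\frac12(q_1+q_2)$, $\ell_y=\frac12|\log(q_1(y)/q_2(y))|\in[0,+\infty]$ and $\kappa=|2\alpha-1|$. Then $\chi(\nu)=\sum_y\bar q(y)J(\ell_y)$ and $E_\alpha(\nu)=\sum_y\bar q(y)K(\ell_y)$, where
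$$
J(\ell)=\ell\tanh\ell-\log\cosh\ell,\qquad K(\ell)=1-\frac{\cosh\kappa\ell}{\cosh\ell}.
$$
We have $J'(\ell)=\ell/\cosh^2\ell$, and the ratio
\begin{equation}\label{ratio}
\frac{K'(\ell)}{J'(\ell)}=\frac{(1-\kappa)\sinh(1+\kappa)\ell+(1+\kappa)\sinh(1-\kappa)\ell}{2\ell}
\end{equation}
is positive and increasing. So $J$ is an increasing concave function of $K$. By Jensen's inequality $C_\alpha(1-f)=J(\ell)$, where $\ell$ is the root of $\cosh\kappa\ell=f\cosh\ell$.

Write $J(\ell)=\log2-\int_\ell^\infty J'$. Fubini's theorem and the substitution $z=\tanh\ell$ give
\begin{align*}
\log2-\int_0^1C_\alpha(1-f)\,d\alpha&=\int_{\{\ell>0:\,f\cosh\ell>1\}}\frac{\arcosh(f\cosh\ell)}{\cosh^2\ell}\,d\ell\\
&=\int_0^fdx\int_{\sqrt{1-x^2}}^1\frac{dz}{\sqrt{x^2+z^2-1}}=\int_0^f\artanh x\,dx.
\end{align*}
The last integral equals $\log2-h(\frac{1-f}2)$, so (\ref{main+}) is an equality.

Now let $\mu_{N,f}$ be the $N$-th tensor power of this ensemble. It is indexed by $\{0,1\}^N$. Put $w_{ij}=2^{-N}$ if the strings $i$ and $j$ differ in exactly one position, and $w_{ij}=0$ otherwise. Then $\chi(\mu_{N,f})=Nh(\frac{1-f}2)$ and $E(\mu_{N,f})=N(1-f)$. For independent bits $X_1,\dots,X_N$ the chain rule gives
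$$
I(X_1\dots X_N\!:\!Y)\le\sum_{k=1}^NI(X_k\!:\!Y\,|\,\{X_l\}_{l\ne k}).
$$
Together with concavity this shows that the function $C_\alpha^{(N)}$ for $N$ bits satisfies
\begin{equation}\label{tensor}
C_\alpha^{(N)}(NE)\le NC_\alpha^{(1)}(E).
\end{equation}
Hence (\ref{main+}) is an equality for $\mu_{N,f}$ as well. $\Box$

\section{Classical models}

\subsection{Discrete ensembles}

To apply the results of Section 2 we compare $Q_\alpha$ with the fidelity and with the total variation distance. The first inequality below is the Stroock--Varopoulos inequality (see, e.g., \cite{PS}).

\begin{lemma}\label{elem}
Let $s(\alpha)=4\alpha(1-\alpha)$. For any probability distributions $q$ and $q'$,
$$
s(\alpha)(1-f(q,q'))\le1-Q_\alpha(q,q'),\qquad Q^2_\alpha(q,q')+s(\alpha)T^2(q,q')\le1.
$$
\end{lemma}

\emph{Proof.} By continuity we may assume that $q(y)=c_ye^{\ell_y}$ and $q'(y)=c_ye^{-\ell_y}$ with $c_y>0$. Let $\kappa=2\alpha-1$, so that $s=1-\kappa^2$. Then
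$$
f=\sum_yc_y,\quad Q_\alpha=\sum_yc_y\cosh\kappa\ell_y,\quad T=\sum_yc_y|\sinh\ell_y|,\quad 1=\sum_yc_y\cosh\ell_y.
$$
Comparison of Taylor series shows that $\cosh\kappa\ell\le s+\kappa^2\cosh\ell$. This gives the first inequality. The same estimate applied to $2\ell$ reads $\cosh^2\kappa\ell+s\sinh^2\ell\le\cosh^2\ell$. The second inequality follows from the triangle inequality for the vectors $c_y(\cosh\kappa\ell_y,\sqrt s\,|\sinh\ell_y|)\in\mathbb{R}^2$. $\Box$

\begin{theorem}\label{model}
Let $\mu=\{p_i,\rho_i\}_{i=1}^m$ be a finite ensemble of states in $\S(\H)$.\smallskip

\textup{A)} There is a classical ensemble $\nu=\{p_i,q_i\}_{i=1}^m$ such that
$$
\chi(\nu)\ge\chi(\mu)\qquad\textrm{and}\qquad T(q_i,q_j)\le\frac\pi2\,P(\rho_i,\rho_j)\quad\forall i,j.
$$

\textup{B)} If $\,\rank\rho_i\le r$ for all $i$, then there is a classical ensemble $\nu=\{p_i,q_i\}_{i=1}^m$ such that
$$
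\chi(\nu)\ge\chi(\mu)\qquad\textrm{and}\qquad T(q_i,q_j)\le4\sqrt r\;T(\rho_i,\rho_j)\quad\forall i,j.
$$
\end{theorem}

\textbf{Note:} For two states, and more generally for equidistant states, the first inequality in (\ref{known}) shows that an erasure channel gives a model with the same trace distances. Proposition \ref{lower} below shows that this is impossible in general. We do not determine the best constant in part A. We also leave open whether part B holds with a constant independent of $r$.\smallskip

\emph{Proof.} A) By Lemma \ref{sep} it suffices to show that if
\begin{equation}\label{cl-bound}
\chi(\nu)\le b+\sum_{i,j}\gamma_{ij}T(q_i,q_j)
\end{equation}
for some weights $\gamma_{ij}$ and all classical $\nu$, then
\begin{equation}\label{q-bound}
\chi(\mu)\le b+\frac\pi2\sum_{i,j}\gamma_{ij}P(\rho_i,\rho_j).
\end{equation}
Take any angles $\theta_{ij}=\theta_{ji}\in(0,\pi/2]$. Lemma \ref{elem} implies $Q_\alpha\cos\theta+\sqrt{s(\alpha)}\,T\sin\theta\le1$, that is,
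$$
\sqrt{s(\alpha)}\;T(q_i,q_j)\le\tan\frac{\theta_{ij}}2+(1-Q_\alpha(q_i,q_j))\cot\theta_{ij}.
$$
So (\ref{cl-bound}) implies (\ref{hyp}) with
$$
w_{ij}=\gamma_{ij}\cot\theta_{ij},\qquad\beta(\alpha)=\frac1{2\sqrt{\alpha(1-\alpha)}},\qquad b(\alpha)=b+\beta(\alpha)\sum_{i,j}\gamma_{ij}\tan\frac{\theta_{ij}}2.
$$
Since $\int_0^1\beta(\alpha)\,d\alpha=\pi/2$, Lemma \ref{loop} gives
$$
\chi(\mu)\le b+\frac\pi2\sum_{i,j}\gamma_{ij}\,\frac{1-f(\rho_i,\rho_j)\cos\theta_{ij}}{\sin\theta_{ij}}.
$$
To obtain (\ref{q-bound}), take $\cos\theta_{ij}=f(\rho_i,\rho_j)$ if $\rho_i\ne\rho_j$, and let $\theta_{ij}\to0$ otherwise.\medskip

B) We lift the states to a family of pure ensembles and apply part A to each of them. We may assume that $\dim\H<+\infty$. The function $\varphi(x)=2x^2e^{-x}$ satisfies
$$
\int_0^\infty\varphi(x)^2\,\frac{dx}{x^2}=1,\qquad\int_0^\infty\varphi(x)^2\,\frac{dx}{x}=\int_0^\infty\varphi'(x)^2\,\frac{dx}{x}=\frac32.
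$$
By the last equality and Minkowski's inequality, $\lambda\mapsto\varphi(\lambda/t)$ is a $\sqrt{3/2}$-Lipschitz map from $[0,+\infty)$ into $L_2(\mathbb{R}_+,t\,dt)$. For $t>0$ let $\xi_i(t)=\varphi(\rho_i/t)$ and $n_i(t)=\|\xi_i(t)\|_2^2>0$. Then
\begin{equation}\label{xi}
\int_0^\infty\xi_i^2\,dt=\rho_i,\qquad\int_0^\infty n_i\,\frac{dt}t\le\frac{3r}2,
\end{equation}
\begin{equation}\label{xi+}
\int_0^\infty\|\xi_i-\xi_j\|_2^2\;t\,dt\le\frac32\|\rho_i-\rho_j\|_2^2\le3T^2(\rho_i,\rho_j).
\end{equation}
In (\ref{xi+}) we used the identity $\|F(\rho)-F(\sigma)\|_2^2=\sum_{k,l}(F(\lambda_k)-F(\lambda'_l))^2|\langle e_k|e'_l\rangle|^2$, where $\lambda_k,e_k$ and $\lambda'_l,e'_l$ are the eigenvalues and eigenvectors of $\rho$ and $\sigma$.

Regard $\xi_i/\sqrt{n_i}$ as a unit vector in $\H\otimes\H$, and let $\psi_i$ be the corresponding pure state. Its partial trace is $\xi_i^2/n_i$. Let $\bar n=\sum_ip_in_i$ and $\mu_t=\{p_in_i/\bar n,\psi_i\}$. Extend $D(X\|Y)=\Tr X(\log X-\log Y)$ to positive operators and put
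$$
c(t)\doteq\sum_ip_iD\Bigl(n_i\psi_i\,\Big\|\sum_jp_jn_j\psi_j\Bigr)=\Ent(n_1,\dots,n_m)+\bar n\chi(\mu_t).
$$
The function $c$ is integrable, since $0\le c(t)\le\sum_in_i(t)\eta(p_i)$. The first relation in (\ref{xi}), joint convexity and monotonicity under the partial trace give
\begin{equation}\label{int-c}
\chi(\mu)\le\int_0^\infty c(t)\,dt.
\end{equation}

Let $\{q_i^t\}$ be the model of $\mu_t$ given by part A, and let $z_i(y)=n_iq_i^t(y)$. Then $\sum_yz_i(y)=n_i$ and $\sum_y\Ent(z(y))\ge c(t)$. Moreover,
\begin{align*}
\frac12\sum_y|z_i(y)-z_j(y)|&\le\frac12|n_i-n_j|+\frac\pi2\min\{n_i,n_j\}P(\psi_i,\psi_j)\\
&\le\frac{\sqrt{n_i}+\sqrt{n_j}}2\left(|\sqrt{n_i}-\sqrt{n_j}|+\frac\pi2(n_in_j)^{1/4}P(\psi_i,\psi_j)\right)\\
&\le\frac{\sqrt{n_i}+\sqrt{n_j}}2\,\sqrt{1+\frac{\pi^2}4}\;\|\xi_i-\xi_j\|_2\doteq d_{ij}(t).
\end{align*}
The last step uses $\|\xi_i-\xi_j\|_2^2\ge(\sqrt{n_i}-\sqrt{n_j})^2+\sqrt{n_in_j}\,P^2(\psi_i,\psi_j)$. By (\ref{xi}), (\ref{xi+}) and the Cauchy--Schwarz inequality,
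\begin{equation}\label{int-d}
\int_0^\infty d_{ij}(t)\,dt\le\sqrt{\frac{9r}2\left(1+\frac{\pi^2}4\right)}\;T(\rho_i,\rho_j)\le4\sqrt r\;T(\rho_i,\rho_j).
\end{equation}

Consider the triples $(\{n_i\},c,\{d_{ij}\})$ for which some finite family $z(y)\in\mathbb{R}^m_+$ satisfies
$$
\sum_yz_i(y)=n_i,\qquad\sum_y\Ent(z(y))\ge c,\qquad\frac12\sum_y|z_i(y)-z_j(y)|\le d_{ij}.
$$
They form a convex cone, which is closed because $\mathcal{C}$ has a compact base. We have shown that $(\{n_i(t)\},c(t),\{d_{ij}(t)\})$ belongs to this cone for each $t$. Hence so does its integral over $t$. As $\int_0^\infty n_i\,dt=1$, the claim follows from (\ref{int-c}) and (\ref{int-d}). $\Box$

\begin{corollary}\label{transfer}
Let $B$ be a function of $\{t_{ij}\}\in[0,1]^{m\times m}$ that is nondecreasing in each variable. Assume that $\chi(\nu)\le B(\{T(q_i,q_j)\})$ for all classical ensembles with probabilities $\{p_i\}$. Then
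$$
\chi(\mu)\le B\left(\left\{\min\left\{1,\tfrac\pi2P(\rho_i,\rho_j)\right\}\right\}\right)
$$
for all quantum ensembles with these probabilities. For states of rank at most $r$ one can replace $\frac\pi2P$ by $4\sqrt r\,T$.
\end{corollary}

\subsection{Continuous ensembles}

Let $\mu=\{p,\rho_x\}_{x\in\X}$ consist of a probability measure $p$ on a measurable space $\X$ and a measurable family of states. Its Holevo quantity is $\chi(\mu)=\int_\X D(\rho_x\|\bar\rho(\mu))\,p(dx)$. In this subsection the states $q_x$ of a classical ensemble may be probability measures on a compact metric space. Then $\chi(\nu)$ is again the mutual information between $x$ and $y$.

We call $\mu$ \emph{approximable} if there are measurable maps $\Lambda_n:\X\to\S(\H)$, taking $m_n<+\infty$ values, such that
\begin{equation}\label{appr}
\delta_n\log(m_n+1)\to0,\qquad\delta_n\doteq\int_\X P(\rho_x,\Lambda_n(x))\,p(dx).
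\end{equation}
This holds whenever the logarithm of the $\delta$-covering number of $\{\rho_x\}$ in the metric $P$ is $o(1/\delta)$. In particular, it holds if $\dim\H<+\infty$.

\begin{theorem}\label{model-g}
Let $\mu=\{p,\rho_x\}_{x\in\X}$ be an approximable ensemble and let $c<\chi(\mu)$. Then there is a classical ensemble $\nu=\{p,q_x\}_{x\in\X}$ such that
$$
\chi(\nu)>c\qquad\textrm{and}\qquad T(q_x,q_{x'})\le\frac\pi2\,P(\rho_x,\rho_{x'})\quad\forall x,x'\in\X.
$$
\end{theorem}

\emph{Proof.} Passing to a subsequence, we may assume that $\Lambda_n(x)\to\rho_x$ for almost all $x$. Let $\mu_n$ be the finite ensemble formed by the values of $\Lambda_n$. Since $\bar\rho(\mu_n)\to\bar\rho(\mu)$, Fatou's lemma gives $\liminf_n\chi(\mu_n)\ge\chi(\mu)$.

Fix $n$ and write $\mu_n=\{p_j,\sigma_j\}_{j=1}^{m_n}$. Extend $\{\sigma_j\}$ to a dense sequence in $\S(\H)$, and put $p_j=0$ for $j>m_n$. For $k\ge m_n$ let $q_1^k,\dots,q_k^k$ be the model of $\{p_j,\sigma_j\}_{j=1}^k$ given by Theorem \ref{model}A. Put $q_j^k=q_1^k$ for $j>k$ and $\bar q^k=\sum_j2^{-j}q_j^k$. Let $\lambda_k$ be the law of the sequence $\{q_j^k(y)/\bar q^k(y)\}_{j\ge1}$ when $y$ has distribution $\bar q^k$. It is a probability measure on the compact metrizable space $Z=\prod_j[0,2^j]$.

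Let $\lambda$ be a weak limit point of $\{\lambda_k\}$. The functions $z_j$, $|z_i-z_j|$ and $\Ent(z_1,\dots,z_{m_n})$ are continuous on $Z$. So the measures $q(\sigma_j)\doteq z_j\lambda$ are probability measures, and
$$
T(q(\sigma_i),q(\sigma_j))\le\frac\pi2P(\sigma_i,\sigma_j),\qquad\chi(\{p_j,q(\sigma_j)\})\ge\chi(\mu_n).
$$
As $L_1(\lambda)$ is complete, the map $q$ extends to $\S(\H)$ with the same Lipschitz constant. Let $\nu_n=\{p,q(\rho_x)\}_{x\in\X}$.

For $p_j>0$ let $\tilde q_j$ be the conditional average of $q(\rho_x)$ on the set $\{\Lambda_n=\sigma_j\}$. Then $\chi(\nu_n)\ge\chi(\{p_j,\tilde q_j\})$ and $\sum_jp_jT(\tilde q_j,q(\sigma_j))\le\epsilon_n\doteq\frac\pi2\delta_n$. By \cite[Lemma 2]{Winter}, the conditional entropy of a variable with $m_n$ values changes by at most $2\epsilon\log m_n+g(\epsilon)$ when the joint distribution changes by at most $\epsilon\le1$ in total variation. Applying this to finite partitions of $Z$, we obtain for large $n$
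$$
\chi(\nu_n)\ge\chi(\mu_n)-2\epsilon_n\log m_n-g(\epsilon_n).
$$
By (\ref{appr}) the right hand side exceeds $c$ if $n$ is large enough. $\Box$\medskip

Continuous ensembles allow us to show that some loss in Theorem \ref{model} is unavoidable.

\begin{proposition}\label{lower}
Assume that Theorem \ref{model}\textup{A} holds for all finite ensembles of pure states with a constant $C$ in place of $\pi/2$. Then $C\ge e/\sqrt{2\pi}\approx1.084$.
\end{proposition}

\emph{Proof.} Let $N\ge2$, and let $p$ be the centered Gaussian measure on $\mathbb{R}^N$ with covariance $vI$ and density $\gamma$. Let $\rho_x$ be the coherent state of $N$ modes with real amplitudes $x\in\mathbb{R}^N$. Then $f(\rho_x,\rho_{x'})=e^{-|x-x'|^2/2}$, so $P(\rho_x,\rho_{x'})\le|x-x'|$. The average state is a product of Gaussian states with quadrature variances $\frac12+2v$ and $\frac12$. Hence \cite{H-SCI}
\begin{equation}\label{gauss}
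\frac{\chi(\mu)}N=g\Bigl(\frac{\sqrt{1+4v}-1}2\Bigr)=\frac12\log v+1+o(1),\qquad v\to+\infty.
\end{equation}

Rounding $x$ to the grid of step $1/n$ in $[-n,n]^N$ gives (\ref{appr}) with pure values of $\Lambda_n$. Repeat the proof of Theorem \ref{model-g} with a dense sequence of pure states and with the constant $C$. We obtain classical ensembles $\nu$ with $T(q_x,q_{x'})\le C|x-x'|$ and with $\chi(\nu)$ greater than any given $c<\chi(\mu)$.

We now bound $\chi(\nu)$ from above. Mutual information is a supremum over finite partitions, so we may assume that $y$ takes finitely many values. The functions $x\mapsto q_x(y)$ are Lipschitz. At almost every $x$ they satisfy $\frac12\sum_y|\langle\zeta,\nabla q_x(y)\rangle|\le C|\zeta|$ for all $\zeta\in\mathbb{R}^N$. Averaging over a standard Gaussian vector $\zeta$ gives $\sum_y|\nabla q_x(y)|\le C\sqrt{2\pi N}$.

Let $\bar q(y)=\int q_x(y)\,p(dx)$, and let $F_y(x)=q_x(y)\gamma(x)/\bar q(y)$ be the posterior densities. Since $\|\nabla\gamma\|_1\le\sqrt{N/v}$, we have
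$$
\sum_y\bar q(y)\|\nabla F_y\|_1\le\sqrt N\left(C\sqrt{2\pi}+v^{-1/2}\right).
$$
Let $V_N$ be the volume of the unit ball. For a probability density $F\in W^{1,1}(\mathbb{R}^N)$, Jensen's inequality and the sharp Sobolev inequality \cite{FF} give
$$
\int F\log F\le N\log\|F\|_{N/(N-1)}\le N\log\frac{\|\nabla F\|_1}{NV_N^{1/N}}.
$$
Since $\chi(\nu)=\frac N2\log(2\pi ev)+\sum_y\bar q(y)\int F_y\log F_y$, the concavity of the logarithm implies
$$
\frac{\chi(\nu)}N\le\frac12\log(2\pi ev)+\log\frac{C\sqrt{2\pi}+v^{-1/2}}{\sqrt NV_N^{1/N}}.
$$
The same bound must then hold for $\chi(\mu)/N$. Compare it with (\ref{gauss}), let $v\to+\infty$ and then $N\to+\infty$. As $\sqrt NV_N^{1/N}\to\sqrt{2\pi e}$, we get $1\le\log(C\sqrt{2\pi})$. $\Box$

\section{Applications}

\subsection{Upper bounds on $\chi(\mu)$ from isoperimetric inequalities}

For a set $\Omega\subseteq\{1,\dots,m\}$ write $p(\Omega)=\sum_{i\in\Omega}p_i$. By Theorem \ref{model}, a bound on the Holevo quantity can be verified by a condition on such sets alone.

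\begin{proposition}\label{iso}
Let a number $b$ and weights $\{w_{ij}\}$ satisfy
\begin{equation}\label{iso-c}
\eta(p(\Omega))\le b\,p(\Omega)+\sum_{i\in\Omega,\,j\notin\Omega}w_{ij}\qquad\forall\,\Omega\subseteq\{1,\dots,m\}.
\end{equation}
Then every ensemble $\mu=\{p_i,\rho_i\}_{i=1}^m$ satisfies
$$
\chi(\mu)\le b+\frac\pi2\sum_{i,j}w_{ij}P(\rho_i,\rho_j).
$$
For states of rank at most $r$ one can replace $\frac\pi2P$ by $4\sqrt r\,T$.
\end{proposition}

\emph{Proof.} A vector $z\in\mathbb{R}_+^m$ is the integral over $t>0$ of the indicators of the sets $\Omega_t=\{i:z_i>t\}$. Since $\Ent$ is convex and homogeneous, (\ref{iso-c}) implies
$$
\Ent(z)\le\int_0^\infty\eta(p(\Omega_t))\,dt\le b\sum_ip_iz_i+\frac12\sum_{i,j}w_{ij}|z_i-z_j|.
$$
By (\ref{ent}) this gives $\chi(\nu)\le b+\sum_{i,j}w_{ij}T(q_i,q_j)$ for all classical ensembles. It remains to apply Corollary \ref{transfer}. $\Box$

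\begin{example}
Let equiprobable pure states be indexed by the $m$ vertices of a $k$-regular graph. Assume that at least $\theta k|\Omega|$ edges leave every set $\Omega$ with $|\Omega|\le M$, where $\theta>0$ and $1\le M\le m$. Then (\ref{iso-c}) holds with $b=\log(m/M)$ and with the weight $\log M/(\theta km)$ on each edge. Therefore
$$
\chi(\mu)\le\log m-\left(1-\frac{\pi\varepsilon_{loc}}{2\theta}\right)\log M,
$$
where $\varepsilon_{loc}$ is the mean trace distance between \emph{adjacent} states. For $M>1$ this bound is nontrivial as soon as $\varepsilon_{loc}<2\theta/\pi$, whatever the other distances are. By contrast, $\varepsilon_{av}\ge1-\Tr\bar\rho(\mu)^2$ for pure states. So the second bound in (\ref{known}) is $(1-o(1))\log m$ whenever the purity of the average state tends to zero.
\end{example}

\subsection{Quantum and classical ensembles under the same fidelity constraints}

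If the classical distributions are compared by their fidelities, no universal constant exists. Theorem \ref{main} gives the size of the loss. Let
$$
\chi_{cl}(\mu)\doteq\max\{\chi(\nu):\ \nu\textrm{ is classical},\ f(q_i,q_j)\ge f(\rho_i,\rho_j)\ \ \forall i,j\}.
$$

\begin{proposition}\label{fid}
For any finite ensemble $\mu=\{p_i,\rho_i\}_{i=1}^m$,
\begin{equation}\label{fid+}
\chi(\mu)\le\frac{\chi_{cl}(\mu)}2\,\log\frac{4eH(\{p_i\})}{\chi_{cl}(\mu)},
\end{equation}
where the right hand side is read as $0$ if $\chi_{cl}(\mu)=0$.

The inequality (\ref{fid+}) is asymptotically tight. For the ensembles $\mu_{N,f}$ from the proof of Theorem \ref{main}, the ratio of its two sides tends to $1$ as $f\to1$, uniformly in $N$.
\end{proposition}

\emph{Proof.} Let $c>\chi_{cl}(\mu)$. By Lemma \ref{sep} there are weights and $b\ge0$ such that $\chi(\nu)\le b+E_{1/2}(\nu)$ for all classical $\nu$, while $b+E(\mu)<c$. By Lemma \ref{elem} we have $E_{1/2}(\nu)\le E_\alpha(\nu)/s(\alpha)$. Hence
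$$
C_\alpha(E(\mu))\le\min\{b+E(\mu)/s(\alpha),\,H\}\le\min\{c/s(\alpha),\,H\}.
$$
Apply Theorem \ref{main} and let $c$ decrease to $\chi_{cl}=\chi_{cl}(\mu)$. If $\chi_{cl}=0$, we get $\chi(\mu)=0$. Otherwise, with $k=\sqrt{1-\chi_{cl}/H}$,
$$
\chi(\mu)\le\int_0^1\min\left\{\frac{\chi_{cl}}{1-\kappa^2},H\right\}d\kappa=\chi_{cl}\left(\frac12\log\frac H{\chi_{cl}}+\log(1+k)+\frac1{1+k}\right).
$$
The function $\log(1+k)+1/(1+k)$ increases on $[0,1]$ to the value $\frac12\log4e$. This proves (\ref{fid+}).

Let $f=1-2t$. For $\kappa=0$ the ratio (\ref{ratio}) is at least $1$, so $C^{(1)}_{1/2}(E)\le E$. This is the two-point inequality of Gross \cite{Gross}. By (\ref{tensor}),
\begin{equation}\label{cube}
\chi_{cl}(\mu_{N,f})\le2Nt,\qquad\textrm{while}\qquad\chi(\mu_{N,f})=Nh(t)\ge Nt\log\frac1t.
\end{equation}
Here $H=N\log2$, and the function $x\log(4eH/x)$ increases on $(0,4H]$. So the right hand side of (\ref{fid+}) is at most $Nt\log((2e\log2)/t)$. The last claim follows as $t\to0$. $\Box$

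\begin{example}
Take $t=1/(2N)$ in (\ref{cube}), where $N\ge2$. We obtain $m=2^N$ equiprobable pure states with $\chi(\mu)\ge\frac12\log\log m$. Every classical ensemble with the same or larger fidelities carries at most one nat. Conversely, by (\ref{fid+}) any ensemble of $m\ge2$ states with $\chi_{cl}(\mu)\le1$ has $\chi(\mu)\le\frac12\log\log m+\frac12\log4e$.
\end{example}

Proposition \ref{fid} also gives bounds in the trace distance for states of arbitrary rank.

\begin{corollary}
Assume that $\{p_i\}$ and $\{w_{ij}\}$ satisfy the logarithmic Sobolev inequality
$$
\Ent(z)\le\frac12\sum_{i,j}w_{ij}(\sqrt{z_i}-\sqrt{z_j})^2\qquad\forall z\in\mathbb{R}^m_+.
$$
Let $0<E\le H(\{p_i\})$. Then
$$
\chi(\mu)\le\frac E2\,\log\frac{4eH(\{p_i\})}E
$$
for every ensemble $\mu=\{p_i,\rho_i\}_{i=1}^m$ with $E(\mu)\le E$. In particular, this bound holds if $\,\sum_{i,j}w_{ij}T(\rho_i,\rho_j)\le E$.
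\end{corollary}

\emph{Proof.} Summing the assumed inequality over the vectors $z(y)$ gives $\chi(\nu)\le E_{1/2}(\nu)$ for all classical $\nu$. Hence $\chi_{cl}(\mu)\le E(\mu)\le E$, and (\ref{fid+}) applies. The last claim holds because $1-f\le T$. $\Box$

\end{document}
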